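# A Phase Rule for Regularized Output Least Squares Estimators in Generic Experiments

Claude

*Autonomous unpublished manuscript*

The estimation of a diffusion coefficient in two or three dimensions by output least squares with $H^2$ regularization is considered for an arbitrary regularization parameter. Suppose that there are $m$ point sensors and that the source is perturbed generically in a prescribed open set, however small. We prove that for every datum at most $m+1$ optimal estimators stay above the lower bound on the coefficient. If no optimal estimator touches the bound, as a barrier term guarantees, the solution set is Hölder stable with exponent $1/(m+1)$. The number $m+1$ is attained, and genericity cannot be omitted. If the bound may be active, the penalty is centered at a positive constant, and the source is generic in the whole domain, there are at most $2^m$ optimal estimators. Corresponding results are obtained for generic finite-dimensional families of distributed data.

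## 1. INTRODUCTION AND PRELIMINARIES

This paper concerns the number of solutions of a regularized identification problem, and their dependence on the data, when nothing is assumed about the quality of the fit or the amount of regularization. Let $\Omega\subset\mathbb R^n$, $n=2$ or $3$, be a bounded connected open set with a $C^2$ boundary $\Gamma$. For $f\in L^2$ let $u=u(a)$ solve

$$L_au:=-\nabla\cdot(a\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\Gamma. \tag{1.1}$$

Set $X=H^2\cap H_0^1$ and $Q=H^2$, with $\|a\|_2^2=\int_\Omega(a^2+|\nabla a|^2+|\nabla^2a|^2)\,dx$. Given a bounded linear observation operator $C$ from $X$ into a Hilbert space $Z$ and a datum $z\in Z$, define

$$J(a)=\|Cu(a)-z\|_Z^2+\beta N(a),\qquad N(a)=\|a-a_*\|_2^2+2\int_\Omega b(a)\,dx, \tag{1.2}$$

where $b(s)=\varepsilon(s-\mu_0)^{-6}$. Here $\beta,\mu_0>0$ and $a_*,\varepsilon\ge0$ are constants, and $b\equiv0$ if $\varepsilon=0$. The *optimal estimators* are the minimizers of $J$ over

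$$Q_{ad}=\{a\in Q:a\ge\mu_0\},$$

and they form the set $Q(z)$. We call $a$ *interior* if $\min a>\mu_0$. For $\varepsilon>0$ the last term of $N$ is a barrier that makes all optimal estimators interior.

The choice $a_*=\varepsilon=0$ is the norm regularization studied by White and Zhou [15]. Building on Colonius and Kunisch [7], they showed that $Q(z)$ is finite and Hölder stable if the Lagrange multipliers are bounded and the product of residual and source is small relative to $\beta\mu_0^3$. They obtained uniqueness for interior estimators under a stronger smallness condition. They also emphasized that measured data lie in a finite-dimensional space. The well-posedness results of Chavent and Kunisch [4, 5] apply to data near the attainable set. For unrestricted data, Pighin [13] and Christof and Hafemeyer [6] showed that nonuniqueness must be expected in nonlinear least squares problems.

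We show that in a generic experiment the dimension of the data space replaces all smallness conditions. For a $d$-dimensional family of data, at most $d+1$ interior estimators coexist, even when degenerate ones are counted several times. This is the count in the Gibbs phase rule. It holds for every datum of the family, including those at which uniqueness or the second-order sufficient condition fails.

Related generic results are known for semialgebraic programs [9] and for the control of ordinary differential equations with a generic terminal cost [3]. The closest in form is the theorem of Bernard and Contreras [2], which bounds the number of ergodic minimizing measures of a generic Lagrangian in all cohomology classes at once. Convex analysis (cf. [17]) gives a bound on a dimension there, and this yields a count because distinct ergodic measures are linearly independent. In our problem the same reasoning bounds only the dimension of a set of states or adjoint states, restricted to the region of perturbation. It does not exclude a continuum of estimators. Our main task is to prove the missing linear independence. We do so by differentiating a supposed relation repeatedly in rapidly oscillating directions. Oscillatory probing is familiar from boundary determination [11], and unique continuation was used to prove generic uniqueness by Morgan [12].

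In Section 2 we compute the response of the optimality system to oscillations. In Section 3 we prove the phase rule, Theorem 3.3, and deduce stability and generic uniqueness. Section 4 treats active constraints. Section 5 shows that the count is sharp and that exceptional sources exist.

Fix a nonempty open set $\omega\subset\Omega$ and $f_0\in L^\infty(\Omega)$. Let $G=L^2(\omega)$, with functions extended by zero. The problem depends on a parameter $\pi=(\zeta,g)\in Z_0\times G$, where $Z_0$ is an affine space of finite dimension $d\ge0$, in one of two ways.

(M1) *Finitely many sensors.* Here $Z=\mathbb R^m$, $Z_0\subset Z$, $z=\zeta$, and $f=f_0+g$. There is a compact null set $K\subset\overline\Omega$, with $\Omega\setminus K$ connected and $\Gamma\not\subset K$, such that $C\varphi=0$ whenever $\varphi$ vanishes near $K$.

(M2) *Distributed data.* Here $Z=L^2(\omega)$, $C\varphi=\varphi|_\omega$, $Z_0\subset L^\infty(\omega)$, $z=g+\zeta$, and $f=f_0$. On some ball in $\omega$, $f$ is smooth and nowhere zero. We put $K=\emptyset$.

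Point values $C\varphi=(\varphi(x_1),\dots,\varphi(x_m))$ satisfy (M1) wherever the sensors are placed. So do averages of the normal derivative over patches whose closures do not cover $\Gamma$.

For $a\in W^{1,4}$ with $\min a>0$, the operator $L_a:X\to L^2$ is injective and is a compact perturbation of $-a\Delta$. Hence it is invertible, and the first term of $J$ is real analytic in $(a,\pi)$ for the $W^{1,4}$ topology on $a$. The same is true of the barrier at interior $a$. Let $J'$ and $J''$ denote derivatives with respect to $a$. Since $Q$ embeds compactly in $W^{1,4}$, the operator $J''(a):Q\to Q^*$ is $2\beta$ times the Riesz map plus a compact operator, and $\partial_gJ':G\to Q^*$ is compact.

PROPOSITION 1.1. *The set $Q(z)$ is nonempty. If $z_j\to z$ and $a_j\in Q(z_j)$, then a subsequence converges in $Q$ to an element of $Q(z)$. If $\varepsilon>0$, every optimal estimator is interior.*

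*Proof.* The misfit is weakly sequentially continuous, both terms of $N$ are weakly lower semicontinuous, and $N$ is coercive. This gives existence. It also gives a subsequence with $a_j\rightharpoonup a\in Q(z)$ and $N(a_j)\to N(a)$. Each term of $N$ then converges, so $a_j\to a$ in norm. Finally, $Q\subset C^{1/2}(\overline\Omega)$. If $a(x_0)=\mu_0$, then $(a-\mu_0)^{-6}\ge c|x-x_0|^{-3}$, which is not integrable. ∎

DEFINITION 1.2. A *stationary point* is an interior $a$ with $J'(a)=0$. Its *order* $\ell(a)$ is the least integer $\ell\ge1$ for which there is $c>0$ such that

$$\|J'(\tilde a)\|_{Q^*}\ge c\|\tilde a-a\|_2^{\ell}\qquad\text{for all }\tilde a\text{ near }a.$$

If there is no such integer, $\ell(a)=\infty$. Thus $\ell(a)=1$ exactly when $J''(a)$ is invertible.

DEFINITION 1.3. A subset of $G$ is *thin* if it is contained in a countable union of analytic submanifolds of codimension one.

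A thin set is of first category and is null for every nondegenerate Gaussian measure on $G$.

## 2. RESPONSE OF THE OPTIMALITY SYSTEM TO OSCILLATIONS

Define the adjoint state $p\in L^2$ by

$$\int_\Omega pL_a\varphi\,dx=(Cu-z,C\varphi)_Z\qquad\text{for all }\varphi\in X. \tag{2.1}$$

Then $J'(a)h=-2\int pL_hu\,dx+\beta N'(a)h$. To treat both models together, put $(v,w)=(u,p)$ in (M1) and $(v,w)=(-p,-u)$ in (M2). In either case $\tilde J=J-\|z\|_Z^2$ satisfies

$$\partial_g\tilde J=2w|_\omega. \tag{2.2}$$

The functions $v,w$ depend smoothly on $(a,\pi)$ with values in $H^2_{loc}(\Omega\setminus K)$. Only $p$ in (M1) requires comment. For $\chi\in C_0^\infty(\Omega\setminus K)$, testing (2.1) with $\chi\varphi$ gives

$$\chi p=L_a^{-1}\bigl(-2\nabla\cdot(ap\nabla\chi)-pL_a\chi\bigr).$$

This yields smooth dependence first in $H^1_{loc}$ and then in $H^2_{loc}$.

In $\Omega\setminus K$ we have

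$$L_av=g+\phi,\qquad L_aw=\psi, \tag{2.3}$$

where $(\phi,\psi)=(f_0,0)$ in (M1) and $(\phi,\psi)=(1_\omega(\zeta+w),-f_0)$ in (M2). With $A=\Delta^2-\Delta+1$, a stationary point also satisfies

$$\beta(Aa-a_*+b'(a))=\nabla v\cdot\nabla w+e \tag{2.4}$$

there, with $e=0$. We shall allow $e$ to range over a finite-dimensional space of smooth functions.

We use two forms of unique continuation. A function $V\in H^2_{loc}$ on a connected open set that vanishes on a ball vanishes identically in each of the following cases.

(U1) $V$ is vector valued and $|\Delta V|\le c(|V|+|\nabla V|)$ with $c\in L^\infty_{loc}$ [1].

(U2) $V$ is scalar and $|\Delta V|\le c|\nabla V|$ with $c\in L^6_{loc}$ ([16]; for $n=2$ add a dummy variable).

From now on $B$ denotes a ball with closure in $\omega\setminus K$ on which, in (M2), $f$ is smooth and nowhere zero. Sobolev spaces on $B$ are understood in the local sense.

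LEMMA 2.1. *Let $a$ be stationary or optimal, and let $\nabla w=0$ on some $B$. Then $J(\tilde a)>J(a)$ for all other $\tilde a\in Q_{ad}$. If $a$ is stationary, then $\ell(a)=1$.*

*Proof.* In (M2) the hypothesis contradicts (2.3). In (M1), (U2) shows that $p$ is constant on $\Omega\setminus K$, hence almost everywhere. In (2.1) choose $\varphi$ supported near a point of $\Gamma\setminus K$ with $\int_\Gamma a\,\partial_\nu\varphi\ne0$. It follows that $p=0$. Thus $a$ minimizes the strongly convex functional $N$ over $Q_{ad}$, and by (2.1)

$$J(\tilde a)=\|Cu(a)-z\|_Z^2+\|Cu(\tilde a)-Cu(a)\|_Z^2+\beta N(\tilde a).$$

Both assertions follow. ∎

LEMMA 2.2. *Let $(a,\pi,e)$ depend smoothly on a parameter and satisfy (2.4) in $B$. Then $(a,v,w)$ depends smoothly on it with values in $H^5\times H^2\times H^6$ on $B$. If $q$ depends smoothly on it in $H^2$ and $L_aq$ is constant in $x$, then $q$ does so in $H^6$. The same holds for locally Lipschitz dependence.*

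*Proof.* Since $\nabla v\cdot\nabla w\in L^2$, (2.4) gives $a\in H^4$. The equation $\Delta w=-(\psi+\nabla a\cdot\nabla w)/a$ then gives successively $w\in H^3,H^4,H^5$. Now $\nabla v\cdot\nabla w\in H^1$, so $a\in H^5$ and $w\in H^6$. The function $q$ is treated like $w$. Each step combines a smooth map between Sobolev spaces with a linear interior estimate for $A$ or $\Delta$, and so preserves either kind of dependence. ∎

The next definition covers the situations of both Section 3 and Section 4.

DEFINITION 2.3. A nonempty set $U\subset\mathbb R^M\times G$ is *thick* if, for each $s\in U$ and each subspace $F\subset G$ of dimension $M+1$, there are $s_j',s_j''\to s$ in $U$ and $\tau_j>0$ such that

$$(s_j'-s_j'')/\tau_j\to(0,\dot g),\qquad 0\ne\dot g\in F.$$

Nonempty relatively open subsets of thick sets are thick. If $\varphi$ is a locally Lipschitz map from $U$ to a Hilbert space, its *variation* $\dot\varphi$ is the weak limit of $(\varphi(s_j')-\varphi(s_j''))/\tau_j$ along a subsequence, taken to be the same for all maps under consideration. Variations obey the chain rule for $C^1$ maps. A nonempty open set $U\subset G$ is thick with $M=0$, and then $\dot\varphi=D\varphi(g)\dot g$ for smooth $\varphi$.

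Fix $s$ and a unit vector $\xi\in\mathbb R^n$. For each $\lambda>0$, thickness supplies a direction

$$\dot g=\sum_{j=1}^{M+1}c_j(\lambda)\cos(j\lambda\,\xi\cdot x),\qquad\sum_jc_j(\lambda)^2=1. \tag{2.5}$$

All variations below are taken in these directions, and all limits are for $\lambda\to\infty$. The functions $\dot g$ are uniformly bounded and tend weakly to zero.

A *branch* on $U\times B$ is a locally Lipschitz map $s\mapsto(a,\zeta,e)$ for which (2.4) holds in $B$ and $\dot a,\dot\zeta,\dot e$ always tend weakly to zero. Here $g$ is the second component of $s$. The condition on the variations is automatic for smooth maps on an open subset of $G$. On a branch, $(\dot a,\dot v,\dot w)\rightharpoonup0$ in $H^5\times H^2\times H^6$ by Lemma 2.2. The convergence is therefore strong with one derivative less.

We say that a family $\varphi_\lambda\rightharpoonup0$ in $H^k$ has *amplitude* $S\in L^2$ in $H^k$ if

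$$\partial^\alpha\varphi_\lambda-\xi^\alpha S\dot g\to0\quad\text{in }L^2\text{ for all }|\alpha|=k.$$

The amplitude is unique, because $\int S^2\dot g^2\to\frac12\int S^2$ on compact subsets of $B$. The gradient $\nabla\varphi_\lambda$ has amplitude $S\xi$ in $H^{k-1}$. Multiplication by a fixed function in $H^{\max(k,3)}$ multiplies the amplitude by that function, by Leibniz's rule and compact embedding.

LEMMA 2.4. *If $\varphi_\lambda\rightharpoonup0$ in $H^{k+2}$ and $\Delta\varphi_\lambda$ has amplitude $S$ in $H^k$, then $\varphi_\lambda$ has amplitude $S$ in $H^{k+2}$.*

*Proof.* By differentiating we may assume $k=0$. The function $\Theta=-\sum c_j(j\lambda)^{-2}\cos(j\lambda\xi\cdot x)$ tends to zero in $C^1$, and $\nabla^2\Theta=\dot g\,\xi\otimes\xi$. For smooth $\tilde S$, apply the interior $H^2$ estimate to $\varphi_\lambda-\tilde S\Theta$. For $B'\Subset B''\Subset B$ it gives

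$$\limsup\|\nabla^2\varphi_\lambda-\tilde S\dot g\,\xi\otimes\xi\|_{L^2(B')}\le c\|S-\tilde S\|_{L^2(B'')}.$$

Now let $\tilde S\to S$. ∎

Put

$$\sigma=\xi\cdot\nabla w,\qquad\gamma=\nabla w/a^2,\qquad\Phi_k=a^2(\xi\cdot\gamma)^k\quad(k\ge1).$$

PROPOSITION 2.5. *On a branch, the amplitudes in $H^5$ of $\dot a$, $\nabla\dot q$, and $\dot\Phi_k$ are, respectively,*

$$-\frac{\sigma}{\beta a},\qquad\frac{\sigma\,(\xi\cdot\nabla q)}{\beta a^2}\,\xi,\qquad\frac{3k-2}{\beta}\,\Phi_{k+1}. \tag{2.6}$$

*Here $q$ is either $w$, or a locally Lipschitz map into $H^2$ with $\dot q\rightharpoonup0$ and $L_aq$ constant in $x$.*

*Proof.* The first equation of (2.3) gives $a\Delta\dot v+\dot g\to0$ in $L^2$. So $\dot v$ has amplitude $-1/a$ in $H^2$. Equation (2.4) gives

$$\beta\Delta^2\dot a-\nabla\dot v\cdot\nabla w=\nabla v\cdot\nabla\dot w+\dot e+\beta(\Delta\dot a-\dot a-b''(a)\dot a)\to0\quad\text{in }H^1.$$

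Two applications of Lemma 2.4 prove the first formula. The equation for $q$ gives $a\Delta\dot q+\nabla\dot a\cdot\nabla q\to0$ in $H^4$, which proves the second. The third follows from the chain rule applied to $\Phi_k=\sigma^ka^{2-2k}$. ∎

Thus a linear relation among the gradients of several functions $w$ generates relations among all powers of the fields $\gamma$. We next show that $\gamma$ determines a branch. Consider a branch with $e=0$ and $\nabla w\ne0$ throughout $U\times B$, in one of the following situations.

(I) A second branch $(a_2,v_2,w_2)$, with $e=0$ and the same $\zeta$, has $\gamma_2=\gamma$ on $U\times B$.

(II) The set $U$ is open in $G$, the branch is smooth and consists of stationary points, and $h:U\to Q$ is smooth with $J''(a)h=0$ and $\gamma'=0$ on $U\times B$. Here $v',w',\gamma'$ denote derivatives with respect to $a$ in the direction $h$, at fixed $\pi$.

We call (M1) with $a_*=\varepsilon=0$ the *homogeneous case*.

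LEMMA 2.6. *There are numbers $\rho=\rho(s)>0$ in* (I) *and $\eta=\eta(s)$ in* (II) *such that, on $B$,*

$$(a_2,\nabla v_2,\nabla w_2)=(\rho a,\rho^{-1}\nabla v,\rho^2\nabla w),\qquad(h,\nabla v',\nabla w')=\eta\,(a,-\nabla v,2\nabla w),$$

*respectively. Outside the homogeneous case, $\rho=1$ and $\eta=0$. In* (M2) *we have in addition $w_2=w$ and $w'=0$ on $B$.*

*Proof.* In (I) define $\rho=a_2/a$ and $\theta=\rho^3-1$. In (II) define $\theta=\eta=h/a$. The hypotheses say that $\nabla w_2=\rho^2\nabla w$ and $\nabla w'=2\eta\nabla w$, respectively. Taking curls, we see that $\nabla\theta$ is parallel to $\nabla w$. The equations $L_{a_2}w_2=L_aw$ and $L_aw'+L_hw=0$ both become $\nabla\cdot(\theta a\nabla w)=0$. Hence

$$\nabla\theta=\theta Y,\qquad Y=\frac{\psi\nabla w}{a|\nabla w|^2}.$$

In (M1), $\psi=0$ and $\theta$ is constant in $x$. In (M2), suppose that $\theta\ne0$ on an open subset of $U\times B$. There $Y=\nabla\log|\theta|$, so $\dot Y$ is curl free and its amplitude is parallel to $\xi$. By (2.6) this amplitude is

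$$\frac{\psi\sigma}{\beta a^3|\nabla w|^2}\Bigl[\Bigl(1-\frac{2\sigma^2}{|\nabla w|^2}\Bigr)\nabla w+\sigma\xi\Bigr].$$

It is not parallel to $\xi$ when $\xi$ makes an angle of $60^\circ$ with $\nabla w$. So $\theta=0$ in (M2).

Now put $q=\rho v_2-v$ in (I) and $q=v'+\eta v$ in (II). In (M1), $L_aq=0$. In (M2), $L_aq$ equals $w_2-w$ or $w'$, which is constant in $x$ because $\theta=0$. Eliminating $Aa$ between (2.4) and the corresponding equation for $a_2$ or $h$, we obtain

$$\nabla q\cdot\nabla w=\beta R(a), \tag{2.7}$$

where, in the two cases,

$$R(a)=(1-\rho^{-1})a_*+\rho^{-1}b'(\rho a)-b'(a),\qquad R(a)=\eta\,(a_*+ab''(a)-b'(a)).$$

The scalars $\dot\rho$ and $\dot\eta$ tend to zero. Comparing the amplitudes of the variations of the two sides of (2.7) therefore gives

$$2\sigma\,(\xi\cdot\nabla q)=-\beta aR'(a)$$

when $\sigma\ne0$, and by continuity for every unit vector $\xi$. Since $n\ge2$, we may take $\xi\perp\nabla w$, and so $R'(a)=0$. It follows that $\nabla q=0$, and then $R(a)=0$ and $L_aq=0$.

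If $\varepsilon>0$, then $R'(a)$ is $b''(\rho a)-b''(a)$ or $\eta ab'''(a)$, and $b'''<0$ forces $\theta=0$. If $\varepsilon=0$ and $a_*>0$, then $R(a)=0$ forces $\theta=0$. ∎

PROPOSITION 2.7. *Let $U$ be open in $G$, let the branches consist of stationary points, and let $g\in U\cap L^\infty$. Then $a_2=a$ on $\Omega$ in* (I)*, and $h=0$ on $\Omega$ in* (II)*.*

*Proof.* In $\Omega\setminus K$, (2.4) gives $a\in H^4_{loc}\subset C^2$, and likewise for $a_2$ and $h$. The right sides of (2.3) are bounded. By interior regularity, the gradients and Laplacians of $v,w,v_2,w_2$ are locally bounded.

In (I), the triple $(\rho a,v/\rho,\rho^2w)$ solves (2.3)–(2.4) in $\Omega\setminus K$, since either $\rho=1$ or we are in the homogeneous case. Let $(H,V,W)$ be its difference from $(a_2,v_2,w_2)$. In (II), let $(H,V,W)=(h-\eta a,\,v'+\eta v,\,w'-2\eta w)$, which solves the linearized system for the same reason.

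On $B$ we have $H=0$, and $V,W$ are constant. Subtract these constants. This does not affect the equations, because the only undifferentiated occurrence of $V$ or $W$ is that of $W$ in (M2), where its constant is zero. The equations express $\Delta V$, $\Delta W$, and $\Delta^2H$ as combinations of $H,\nabla H,\Delta H,\nabla V,W,\nabla W$ with locally bounded coefficients. Applying (U1) to $(H,\Delta H,V,W)$, we find $H=0$. So $a_2=\rho a$, or $h=\eta a$, in all of $\Omega$.

Only the homogeneous case remains. There the function

$$\tau\mapsto J(a/\tau)=\|\tau Cu(a)-z\|_Z^2+\beta\tau^{-2}\|a\|_2^2$$

has a positive second derivative on $(0,\infty)$. In (I) both $1$ and $1/\rho$ are critical points, so $\rho=1$. In (II) we get $J''(a)(a,a)>0$, so $\eta=0$. ∎

## 3. FINITENESS, UNIQUENESS, AND CONTINUOUS DEPENDENCE

We begin with a Lyapunov–Schmidt reduction (cf. [14]).

LEMMA 3.1. *Let $\bar a$ be stationary for $\bar\pi$. There are $e_1,\dots,e_r\in C_0^\infty(\Omega)$, defining $Ea=(\int ae_j)_j\in\mathbb R^r$, and analytic maps $\hat a(y,\pi)\in Q$ and $\Lambda(y,\pi)\in\mathbb R^r$ near $(E\bar a,\bar\pi)$, such that*

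$$E\hat a=y,\qquad J'(\hat a)=E^*\Lambda=\textstyle\sum_j\Lambda_je_j.$$

*Every stationary pair $(a,\pi)$ near $(\bar a,\bar\pi)$ satisfies $a=\hat a(Ea,\pi)$. Its order is the least $\ell\ge1$ for which $|\Lambda(y,\pi)|\ge c|y-Ea|^\ell$ near $Ea$ with some $c>0$.*

*Proof.* Choose the $e_j$ so that $E$ is bijective on $\ker J''(\bar a)$. The map $\mathcal T(a,\Lambda)=(J'(a)-E^*\Lambda,Ea)$ has a derivative at $(\bar a,0)$ that is Fredholm of index zero. If this derivative annihilates $(h,\Lambda)$, pairing with $\ker J''(\bar a)$ gives $\Lambda=0$, and then $h=0$. So $\mathcal T$ has a local inverse, analytic also in $\pi$. Set $(\hat a,\Lambda)=\mathcal T^{-1}(0,y)$.

Since $(\tilde a,0)=\mathcal T^{-1}(J'(\tilde a),E\tilde a)$, we have

$$\|\tilde a-\hat a(E\tilde a,\pi)\|_2+|\Lambda(E\tilde a,\pi)|\le c\|J'(\tilde a)\|_{Q^*}.$$

This identifies the stationary points and shows that the lower bound for $\Lambda$ implies the one in Definition 1.2. For the converse take $\tilde a=\hat a(y,\pi)$. ∎

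LEMMA 3.2. *Let $S$ be the common zero set of a family of real analytic functions on an open subset of $\mathbb R^M\times G$. Either the projection of $S$ to $G$ is thin, or $S$ contains the graph of an analytic map defined on a nonempty open subset of $G$.*

*Proof.* By separability we may work on a product of balls. If all the functions vanish identically, a constant map will do. Otherwise choose one of them, $F\not\equiv0$.

Let $M=0$. At every zero of $F$, some partial derivative with respect to an orthonormal basis, possibly of order zero, vanishes and has a nonzero differential. So the zero set is thin.

Let $M>0$. By the case $M=0$, the set of $g$ with $F(\cdot,g)\equiv0$ is thin. At every zero with another value of $g$, we have $\partial_y^\alpha F=0$ and $\partial_{y_j}\partial_y^\alpha F\ne0$ for some $\alpha$ and $j$. These zeros lie on countably many analytic graphs that express one coordinate $y_j$ through the remaining variables. Restrict all the functions to each graph and use induction on $M$. ∎

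THEOREM 3.3. *Assume* (M1) *or* (M2)*, and fix any $\beta,\mu_0>0$ and $a_*,\varepsilon\ge0$. There is a thin set $\mathcal N\subset G$ such that, for every $g\notin\mathcal N$ and every $\zeta\in Z_0$, any distinct stationary points $a_1,\dots,a_k$ with a common value of $J$ satisfy*

$$\ell(a_1)+\dots+\ell(a_k)\le d+1. \tag{3.1}$$

*In particular, there are at most $d+1$ interior optimal estimators.*

*Proof.* *Step 1: a persistent violation.* If (3.1) fails at $\pi$, then after discarding some points we may choose integers $1\le\ell_i\le\ell(a_i)$ with $\sum\ell_i=d+2$. Countably many charts from Lemma 3.1 cover all stationary pairs. Choose one for each $a_i$, and let $y_i^0$ be its coordinate.

If $\ell_i\ge2$, then $(y_i^0,0)$ lies in the closure of the semianalytic set

$$\{(y,\tau):|\Lambda_i(y,\pi)|^2<\tau^2|y-y_i^0|^{2(\ell_i-1)}\}.$$

By the curve selection lemma [8], an analytic arc starts at this point and lies in the set for small $t>0$. Let $\nu_i\ge1$ be the order of vanishing of $y_i(t)-y_i^0$ on the arc, and put $n_i=(\ell_i-1)\nu_i$. Then

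$$\Lambda_i(y_i(t),\pi)=O(t^{n_i+1}). \tag{3.2}$$

We may replace $y_i(t)$ by its Taylor polynomial of degree $n_i$. If $\ell_i=1$, take $y_i(t)=y_i^0$, $\nu_i=1$, and $n_i=0$.

Fix the charts and the integers, for which there are countably many choices. Regard $\zeta$, $g$, and the coefficients of the polynomials $y_i$ as variables. Condition (3.2) and the equality of the values of $J$ at $t=0$ are analytic equations. The distinctness of the $a_i$, and the nonvanishing of the coefficient of $t^{\nu_i}$ when $\ell_i\ge2$, are open conditions.

Suppose the theorem is false. By Lemma 3.2 these conditions have a solution that depends analytically on $g$ in an open set $U\subset G$. Write

$$a_i(t)=\hat a_i(y_i(t;g),\zeta(g),g).$$

After shrinking $U$, these are smooth branches on $U\times B$ for all small $t$. If $\ell_i\ge2$, then $a_i(t)=a_i+t^{\nu_i}h_i+\cdots$, where $h_i\ne0$ and, by (3.2), $J''(a_i)h_i=0$.

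*Step 2: a linear relation.* Let $[t^r]$ denote the Taylor coefficient of order $r$, and let $\mathcal V(g)$ be the common value of $\tilde J(a_i)$. By (3.2),

$$J'(a_i(t))=O(t^{n_i+1}),\qquad\tilde J(a_i(t))=\mathcal V(g)+O(t^{n_i+1}).$$

Differentiate the second identity with respect to $g$, and use the first one and (2.2). For $r\le n_i$ we obtain

$$2[t^r]w_i|_\omega=\delta_{r0}\,D\mathcal V-\bigl([t^r]\partial_\zeta\tilde J(a_i(t))\bigr)D\zeta.$$

The right sides lie in the span of $D\mathcal V$ and the $d$ components of $D\zeta$. Hence the $d+2$ functions $[t^{j\nu_i}]w_i|_\omega$, $0\le j<\ell_i$, are linearly dependent. Shrinking $U$ near a point where their rank is maximal, we find a smooth, nowhere zero vector $(c_{ij}(g))$ with

$$\sum_{i,j}c_{ij}\,[t^{j\nu_i}]w_i=0\quad\text{in }\omega. \tag{3.3}$$

*Step 3: nonlinear relations.* We claim that, for every unit vector $\xi$ and every polynomial $P$ with $P(0)=0$,

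$$\sum_{i,j}c_{ij}\,[t^{j\nu_i}]\bigl\{a_i(t)^2P(\xi\cdot\gamma_i(t))\bigr\}=0\quad\text{on }U\times B. \tag{3.4}$$

For $P(\tau)=\tau$ this is a derivative of (3.3). Suppose it holds for $P(\tau)=\tau^r$, and take its variation in the direction $\dot g=\cos(\lambda\xi\cdot x)$. The scalars $\dot c_{ij}$ tend to zero. By (2.6), the amplitude of the variation is $(3r-2)/\beta$ times the left side of (3.4) for $P(\tau)=\tau^{r+1}$. This amplitude must vanish, and the claim follows by induction.

Here we have interchanged amplitudes and Taylor coefficients. This is permitted because the error in the definition of the amplitude tends to zero for each $t$, while by Lemma 2.2 each of its $t$-derivatives is bounded uniformly in $\lambda$ near $t=0$. Approximation by finite differences shows that its derivatives at $t=0$ tend to zero as well.

*Step 4: contradiction.* Suppose that at some $(g,x)\in U\times B$ the vectors $\gamma_i(0)$ are nonzero and distinct, and that $\gamma_i'=[t^{\nu_i}]\gamma_i\ne0$ whenever $\ell_i\ge2$. Choose $\xi$ so that the scalar products with $\xi$ have the same properties, and put $\tau_i=\xi\cdot\gamma_i(0)$. Choose $i$ for which some $c_{ij}\ne0$, and take the largest such $j$. For

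$$P(\tau)=\tau(\tau-\tau_i)^j\prod_{l\ne i}(\tau-\tau_l)^{\ell_l},$$

the expression in braces in (3.4) vanishes to order at least $\ell_l\nu_l$ for the indices $l\ne i$, and to order exactly $j\nu_i$ for the index $i$. So exactly one term in (3.4) is nonzero, which is impossible.

Consequently $U\times B$ is covered by finitely many closed sets of the forms

$$\{\gamma_i(0)=0\},\qquad\{\gamma_i(0)=\gamma_l(0)\}\ \ (i\ne l),\qquad\{\gamma_i'=0\}\ \ (\ell_i\ge2).$$

Those of the first form have no interior, by Lemma 2.1 and $\sum\ell_i\ge2$. Hence (I) or (II) holds on a smaller product, on which also $\nabla w_i\ne0$. Bounded functions are dense in $G$, so Proposition 2.7 gives $a_i=a_l$ or $h_i=0$ for some $g\in U$. Both contradict Step 1. ∎

COROLLARY 3.4. *Let $g\notin\mathcal N$ and $\zeta\in Z_0$. Suppose that all elements of $Q(z)$ are interior, as is always the case for $\varepsilon>0$. Then $Q(z)$ has $k\le d+1$ elements, and there is a constant $c$ such that*

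$$\operatorname{dist}_Q(\tilde a,Q(z))\le c\,\|\tilde z-z\|_Z^{1/(d+2-k)}$$

*for all $\tilde z\in Z$ near $z$ and all $\tilde a\in Q(\tilde z)$. In particular, in* (M1) *with $Z_0=\mathbb R^m$ the exponent is at least $1/(m+1)$.*

*Proof.* By (3.1), each element of $Q(z)$ has order at most $d+2-k$. By Proposition 1.1, $\tilde a$ is close to one of these elements and is therefore stationary for $\tilde z$. The derivative of $J$ for the datum $z$ thus has norm at most $c\|\tilde z-z\|_Z$ at $\tilde a$. Now apply Definition 1.2. ∎

COROLLARY 3.5. *Let $\varepsilon>0$ and set $\Sigma_k=\{z\in Z:\sum_{a\in Q(z)}\ell(a)>k\}$. Then $\Sigma_1$ is closed, and outside it the optimal estimator is unique and analytic in $z$. In* (M2)*, $\Sigma_1$ is thin. In* (M1)*, for $g$ outside a thin set, $\Sigma_{m+1}$ is empty and $\Sigma_k$ is subanalytic of dimension at most $m-k$ for $1\le k\le m$.*

*Proof.* The first assertion follows from Proposition 1.1 and the implicit function theorem. The second is Theorem 3.3 with $Z_0=\{0\}$.

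In (M1), apply the theorem to $\mathbb R^m$ and to the countably many affine subspaces obtained by fixing some coordinates at rational values. Near a given datum, all optimal estimators lie in finitely many disjoint charts. By Lemma 3.1, $\Sigma_k$ is there defined by a first-order formula in analytic functions on compact boxes, so it is subanalytic [8]. If its dimension exceeded $m-k$, it would contain a submanifold of dimension $m-k+1$. Some coordinate projection to $\mathbb R^{m-k+1}$ would then map it onto a set with interior. So $\Sigma_k$ would meet one of the chosen subspaces of dimension $k-1$, contrary to (3.1). ∎

*Remark* 3.6. The set $\mathcal N$ depends on $\beta$. If $\beta$ is adjoined to $\zeta$ as a further coordinate, the only change in Section 2 is a term proportional to $\dot\beta$ in the variation of (2.4), and this term tends to zero in $H^1$. Hence, outside a single thin set, (3.1) holds with $d+2$ in place of $d+1$ for all $\beta>0$ at once. This covers every rule that selects $\beta$ from the data.

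## 4. FINITENESS WITH ACTIVE CONSTRAINTS

When the bound is active, neither the analytic reduction nor Proposition 2.7 is available. The local results of Section 2 still yield finiteness.

Call $S\subset\mathbb R^M\times G$ *flat* if, for some orthogonal projection $P$ in $G$ of finite rank greater than $M$ and some constant $c$,

$$\|P(g-\tilde g)\|\le c\bigl(|y-\tilde y|+\|(I-P)(g-\tilde g)\|\bigr)\qquad\text{for all }(y,g),(\tilde y,\tilde g)\in S.$$

LEMMA 4.1. *The projection of a flat set to $G$ is of first category. A set that is not a countable union of flat sets contains a thick set.*

*Proof.* The closure of a flat set is flat, and its part with $|y|\le j$ projects onto a closed set. This closed set meets each translate of the range of $P$ in a Lipschitz image of a subset of $\mathbb R^M$. It therefore has no interior.

For the second assertion, remove from the set all its relatively open subsets that are countable unions of flat sets. By separability the removed part is again such a union. So the remainder $U$ is nonempty, and none of its nonempty relatively open subsets is flat. Given $s\in U$ and $F$ as in Definition 2.3, let $P$ be the projection onto $F$. Choose pairs in $U$ within $1/j$ of $s$ that violate the flatness inequality with $c=j$. A subsequence of their normalized differences has the required limit. ∎

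THEOREM 4.2. *Let $\varepsilon=0$ and $\omega=\Omega$. Assume either* (M1) *with $a_*>0$, or* (M2) *with $f$ smooth and nowhere zero on a dense open subset of $\Omega$. For $g$ outside a set of first category and every $\zeta\in Z_0$, the set $Q(z)$ has at most $2^d$ elements, whether or not they are interior.*

*Proof.* *Step 1.* We first bound the dimension of the affine hull of the functions $w$, in the spirit of [2, 17]. Suppose that optimal estimators $\bar a_0,\dots,\bar a_{d+1}$ at $\bar\pi$ have affinely independent $\bar w_0,\dots,\bar w_{d+1}$. Let $\mathcal V(\pi)$ be the minimum of $\tilde J$. For two nearby tuples of optimal estimators, $(a_i)$ at $\pi$ and $(\tilde a_i)$ at $\tilde\pi$,

$$\tilde J(\tilde a_i;\tilde\pi)-\tilde J(\tilde a_i;\pi)\le\mathcal V(\tilde\pi)-\mathcal V(\pi)\le\tilde J(a_i;\tilde\pi)-\tilde J(a_i;\pi).$$

Compare the indices $i$ and $0$ and use (2.2). For any $\delta>0$ we obtain, in a sufficiently small neighborhood,

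$$|(\bar w_i-\bar w_0,\tilde g-g)|\le c|\tilde\zeta-\zeta|+\delta\|\tilde g-g\|.$$

So these parameters form a flat subset of $Z_0\times G$, with $P$ the projection onto the span of the $\bar w_i-\bar w_0$. By separability and Lemma 4.1, after excluding a set of first category, the functions $w$ of the optimal estimators always lie in an affine space of dimension at most $d$.

*Step 2.* Let $k=2^d+1$, and consider tuples $(\pi,a_1,\dots,a_k)$ of distinct optimal estimators with this property. The space of relations

$$\mathcal R=\Bigl\{c\in\mathbb R^k:\sum c_l=0,\ \sum c_lw_l=0\Bigr\}$$

has codimension at most $d+1$. Let $\Pi$ be the orthogonal projection onto it.

Near a given tuple there are bounded maps $E_l$ of finite rank with $J''(a_l)(h,h)\ge\beta\|h\|_2^2-|E_lh|^2$. The variational inequalities for two optimal estimators give $\langle J'(a_l;\pi)-J'(\tilde a_l;\tilde\pi),a_l-\tilde a_l\rangle\le0$. Therefore

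$$\|a_l-\tilde a_l\|_2\le c\bigl(|E_l(a_l-\tilde a_l)|+\|J'(\tilde a_l;\pi)-J'(\tilde a_l;\tilde\pi)\|_{Q^*}\bigr). \tag{4.1}$$

Thus, in this neighborhood, the tuple is a Lipschitz function of $s=(y,g)$, where $y=(\zeta,\Pi,E_1a_1,\dots,E_ka_k)$. Countably many neighborhoods suffice. If the theorem is false, Lemma 4.1 yields a thick set $U$ of such points $s$.

In the directions (2.5) we have $\dot\zeta=0$ and $\dot\Pi=0$. By (4.1) and the compactness of $\partial_gJ'$,

$$\|\dot a_l\|_2\le c\|\partial_gJ'(a_l)\dot g\|_{Q^*}\to0.$$

*Step 3.* Fix two indices $i\ne j$. By finitely many shrinkings of $U$ and of a ball $B$, and by interchanging $i$ and $j$ if necessary, we can arrange the following on $U\times B$.

(a) $a_i>a_j$.

(b) Each $a_l$ is either everywhere greater than $\mu_0$, in which case we call $l$ *free*, or identically equal to $\mu_0$.

(c) The fields $\gamma_l$ with free indices vanish nowhere, and any two of them are either identical or nowhere equal.

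Indeed, a closed condition either holds throughout a product or fails throughout a smaller one, and Lemma 2.1 excludes $\gamma_l\equiv0$.

The free indices give branches with $e=0$, and $i$ is one of them. For the other indices, $\dot w_l$ is harmonic in $B$ and tends weakly to zero, so $\nabla\dot w_l$ has amplitude zero in $H^5$. Let $c$ be a column of $\Pi$. Starting from $\sum c_l\,\xi\cdot\nabla w_l=0$ and applying (2.6) repeatedly, we obtain

$$\sum_{l\text{ free}}c_la_l^2(\xi\cdot\gamma_l)^r=0\qquad\text{for all }r\ge2.$$

Let $I$ be the set of free $l$ with $\gamma_l=\gamma_i$. At a point of $B$ choose $\xi$ so that distinct vectors $\gamma_l$ give distinct nonzero numbers $\xi\cdot\gamma_l$. The Vandermonde determinant then gives $\sum_{l\in I}c_la_l^2=0$. We are not in the homogeneous case, so Lemma 2.6 gives $a_l=a_i$ on $B$ for $l\in I$. Hence $j\notin I$, and the indicator vector of $I$ belongs to $\mathcal R^\perp$ throughout $U$.

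*Step 4.* Treat all pairs $i,j$ in turn. At a point of the final set $U$, we have a collection of vectors in $\mathcal R^\perp$ with entries $0$ and $1$ that separates all $k$ indices. The space $\mathcal R^\perp$ contains $(1,\dots,1)$ and has dimension at most $d+1$. So at most $d$ of these vectors, together with $(1,\dots,1)$, span all the others, and they already separate the indices. This gives $k\le2^d$, a contradiction. ∎

*Remark* 4.3. With $a_*=0$, the distributed case is problem (3.4)(ii), (3.5)(ii) of [15]. For the sources and data in Theorem 4.2, finiteness thus needs neither the smallness condition (D) of that paper nor a bound on the multipliers. We do not know whether the number $2^d$ or the exponent in Corollary 3.4 is optimal, and we prove no rate of stability when the bound is active.

## 5. SHARPNESS OF THE COUNT AND EXCEPTIONAL SOURCES

THEOREM 5.1. *For every $m\ge1$ there are a smooth connected domain, $m$ point sensors, and constants $\beta,\mu_0,\varepsilon>0$, with $a_*=1$, such that for every $f$ sufficiently close to $1$ in $L^2$ some datum has at least $m+1$ optimal estimators.*

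*Proof.* First let the domain be a ball $D$ with $f=1$. Let $y(a)$ be the value of $u(a)$ at the center, and put $y_0=y(1)>0$. Choose $\delta>0$ such that $y(a)=2y_0$ implies $\|a-1\|_2^2\ge\delta$. Next choose $T>2$ such that $\tau=1/(T-1)$ satisfies $\tau(|D|+1)<\delta/2$. Take $\mu_0<1/T$, and take $\varepsilon>0$ so small that $N(1)<\delta/4$ and $N(1/T)<|D|+1$. Finally let $\beta\delta\ge4(T-2)y_0^2$. Since $y(1/T)=Ty_0$, we have for every $z$

$$(1-\tau)J(1)+\tau J(1/T)<(2y_0-z)^2+(T-2)y_0^2+\tfrac34\beta\delta\le(2y_0-z)^2+\beta\delta.$$

So no optimal estimator has $y(a)=2y_0$. Comparison with the constants $1/T$ and $1$ shows that, for large $R$, all optimal estimators have $y(a)>2y_0$ when $z=R$ and $y(a)<2y_0$ when $z=-R$.

Let $\Omega_0$ be the union of $m$ translates of $D$ with disjoint closures, with sensors at the centers $x_i$. Join them by thin channels to form uniformly bounded smooth connected domains $\Omega_j\supset\Omega_0$ with $|\Omega_j\setminus\Omega_0|\to0$. Suppose that $\|f_j-1\|_{L^2(\Omega_j)}\to0$ and $z_j\to z$, and let $J_j$ and $J_0$ be the corresponding functionals.

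If admissible coefficients on $\Omega_j$ converge weakly in $H^2(\Omega_0)$, their states, extended by zero, are bounded in $H^1(\mathbb R^n)$. Any weak limit vanishes outside $\Omega_0$ and is the state of the limit coefficient on $\Omega_0$. By interior $H^2$ estimates, the sensor values converge. Moreover, any interior coefficient $\tilde a$ on $\Omega_0$ extends to an interior coefficient on a large ball, and then $J_j(\tilde a)\to J_0(\tilde a)$. By lower semicontinuity, any sequence of minimizers of $J_j$ has a subsequence whose sensor values converge to those of a minimizer of $J_0$. The latter minimizes on each ball separately.

It follows that for some $j$, all $f$ near $1$, and all $z\in[-R,R]^m$, every optimal estimator on $\Omega_j$ has $u(x_i)\ne2y_0$ for each $i$. Also, the sign of $u(x_i)-2y_0$ is $\pm$ whenever $z_i=\pm R$.

For each pattern of signs, consider the data in the cube that have an optimal estimator with this pattern. These sets are closed by Proposition 1.1, they cover the cube, and none meets two opposite faces. Lebesgue's covering theorem [10] states that in any such finite cover some point belongs to $m+1$ of the sets. ∎

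*Remark* 5.2. On the disconnected set $\Omega_0$, the case $m=1$ applied to each ball gives a datum with at least $2^m$ optimal estimators, for every $f$ near $1$. So Theorem 3.3 fails without connectedness, and it cannot follow from counting parameters alone.

PROPOSITION 5.3. *Let $\Omega$ be the unit ball and $Cu=u(0)$. There is a smooth radial source such that, for any $\beta,\mu_0>0$ and $a_*,\varepsilon\ge0$, the set $Q(z)$ contains a continuum for all sufficiently large $z$.*

*Proof.* Let $W_0$ be the Green function of $-\Delta$ with pole at $0$, and let $\kappa$ be its value on $|x|=1/4$. On each of the spheres $|x|=1/3$ and $|x|=2/3$ take a closed cap covering nine tenths of the sphere. These caps are disjoint embedded discs in the shell $1/4<|x|<1$. Hence there is a diffeomorphism $\Psi$, compactly supported in the shell, that carries the first into $\{W_0<\kappa/10\}$ and the second into $\{W_0>\kappa/2\}$. The spherical mean of $W=W_0\circ\Psi$ is then larger at radius $2/3$ than at radius $1/3$.

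The function $W$ has no critical points. Integrating $\nabla\cdot(a\nabla W)=0$ along its gradient lines, with $a=1$ near $0$, we obtain a smooth positive coefficient whose Green function with pole at $0$ is $W$.

Let $\chi\ge0$ be smooth, not identically zero, and compactly supported in an interval where the spherical mean of $W$ has a positive derivative. Put $f=-\nabla\cdot(\chi(|x|)x/|x|)$. Then

$$u(a)(0)=\int_\Omega\chi(|x|)\,\partial_rW\,dx>0.$$

A large multiple of $a$ is interior and still has a positive sensor value, so it has $J<z^2$ for large $z$. On the other hand, a radial coefficient $\tilde a$ satisfies $\tilde a\,\partial_ru=\chi$. Hence $u(\tilde a)(0)<0$ and $J(\tilde a)>z^2$. So no optimal estimator is radial, and the rotations of any one of them form a continuum in $Q(z)$. ∎

Thus for a fixed source, even with a single sensor, finiteness may fail on an open set of data. By Theorem 3.3, an arbitrarily small change of this source in any ball reduces the number of interior optimal estimators to at most two for every datum.
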